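\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\E}{{\mathbb E}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\GG}{{\mathcal G}}
\newcommand{\DD}{{\mathcal D}_{\mathcal H}(f_\rho)}
\newcommand{\bz}{{\mathbf z}}
\newcommand{\Var}{{\bf var}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\ee}{{\mathrm e}}
\numberwithin{equation}{section}

\title{Minimum Error Entropy Regression\\ with Entropies of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimum error entropy (MEE) algorithm that minimizes a Parzen window estimate of R\'enyi's entropy of an
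arbitrary order $\alpha>0$, Shannon's entropy being the case $\alpha=1$. For a large scaling parameter $h$, Hu, Fan, Wu and
Zhou obtained consistency and convergence rates when $\alpha=2$ and the output has a moment of order $q>2$. They asked
whether other entropies can be analyzed. We answer this question. With the Gaussian window, a moment of order
$\max\{1,1/\alpha\}$ gives consistency, and this order cannot be lowered. We prove convergence rates for all $\alpha>0$ and
$q>1$. They improve the earlier ones also at $\alpha=2$, and their exponent is minimax optimal whenever the covering number
index of the hypothesis space is below $2$. We also find the exact worst-case order of the error caused by $h$. The analysis
rests on a deterministic comparison between the empirical entropy and the variance of truncated residuals.
\end{abstract}

\section{Introduction}

In information theoretical learning, a predictor is judged by entropies and divergences in place of second moments. The
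book \cite{Principe} describes the subject and its uses in signal processing and data analysis.

For supervised learning the leading principle is that of minimum error entropy (MEE). A predictor $f$ of a response $Y$ from
an input $X$ is considered good when the error $E=Y-f(X)$ has a concentrated distribution. If $E$ has density $p_E$,
concentration is measured by one of the entropies
$$H_\alpha(E)=\frac1{1-\alpha}\log\E\big[p_E(E)^{\alpha-1}\big]\quad(\alpha>0,\ \alpha\ne1),\qquad
H_1(E)=-\E[\log p_E(E)]$$
of R\'enyi and Shannon. Given a sample $\bz=\{(x_i,y_i)\}_{i=1}^m$ with residuals $e_i=y_i-f(x_i)$, one replaces $p_E$ by
the Parzen estimate
$$\widehat p_E(e)=\frac1{mh}\sum_{j=1}^mG\Big(\frac{(e-e_j)^2}{2h^2}\Big).$$
Here $h>0$ is a scaling parameter and $G$ is a windowing function, most often the Gaussian window $G(s)=\exp(-s)$. This leads
to the empirical entropies of Erdogmus and Principe \cite{EP},
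$$\widehat H_\alpha(f)=\frac1{1-\alpha}\log\Big(\frac1m\sum_{i=1}^m\widehat p_E(e_i)^{\alpha-1}\Big),\qquad
\widehat H_1(f)=-\frac1m\sum_{i=1}^m\log\widehat p_E(e_i).$$

The learning theory of these criteria began with Hu, Fan, Wu and Zhou \cite{HFWZ}. They showed that for large $h$ the
minimizer of $\widehat H_2$ learns the regression function up to a constant, even if the noise depends on the input. Their
proof uses the U-statistic behind $\widehat H_2$. They left open both the orders $\alpha\ne2$ and the optimal rates. Fan et
al.\ \cite{FHWZ} then showed, for $\alpha=2$, that letting $h\to0$ works for noise independent of the input but can fail
otherwise. Further work on $\alpha=2$ treats moments of order $1+\epsilon$ \cite{HFW1,HFW2} and kernel gradient descent
\cite{GHW}, and there are parallel results for correntropy and related losses \cite{FW,Feng}. Shannon's entropy has been
studied as a likelihood method for noise with a density, which is either estimated with a small bandwidth \cite{WTP,WZL} or
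assumed known \cite{KW}. We know of no error analysis for any $\alpha\neq2$ under moment conditions alone. This paper gives
one for every order, and shows that the algorithm behaves differently below $\alpha=1$.

We work in the empirical risk minimization setting of \cite{HFWZ}. The pairs $(x_i,y_i)$ are independent copies of $(X,Y)$,
whose law $\rho$ lives on ${\mathcal X}\times\RR$ for a separable metric space ${\mathcal X}$. The law of $X$ is $\rho_X$,
and the target is the regression function $f_\rho(x)=\E(Y|X=x)$. We write $C({\mathcal X})$ for the bounded continuous
functions with the supremum norm.

\begin{definition}
Given a compact set $\HH\subset C({\mathcal X})$, the MEE algorithm of order $\alpha$ returns any
\begin{equation}\label{alg}
f_\bz\in\arg\min_{f\in\HH}\widehat H_\alpha(f).
\end{equation}
For $\alpha=2$ this is read as maximizing $\sum_i\widehat p_E(e_i)$, so that $G$ need not be positive.
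\end{definition}

Adding a constant to $f$ leaves $\widehat H_\alpha(f)$ unchanged. We therefore measure the error by the variance of
$f_\bz(X)-f_\rho(X)$, written $\Var[f_\bz-f_\rho]$, and estimate the constant separately.

\section{Main Results on Consistency and Optimal Rates}\label{results}

We always take $h\ge1$ and $m\ge2$, and assume that $f_\rho$ and all functions in $\HH$ are bounded in absolute value by
some $B\ge1$. Our moment condition is
\begin{equation}\label{moment}
\E[|Y|^q]\le M^q\qquad\hbox{for some }M\ge1.
\end{equation}
Nothing else is required of the noise. The window is always assumed to satisfy
\begin{equation}\label{G1}
G\in C^2[0,\infty),\quad G(0)=1,\quad G'_+(0)=-1,\quad \sup_{s>0}\,(1+s)\big(|G'(s)|+|G''(s)|\big)<\infty.
\end{equation}
For $\alpha=2$ we need no more. This is then the hypothesis of \cite{HFWZ}, because a constant can be added to $G$ without
changing $f_\bz$. Put
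$$K(u)=G(u^2/2),\qquad \Lambda(s)=\sqrt{\log(\ee/s)}\quad(0<s\le1).$$
For $\alpha\ne2$ we assume in addition that, for a constant $C_G$,
\begin{equation}\label{G2}
0<K\le1\qquad\hbox{and}\qquad|K'|\le C_G\,K\,\Lambda(K).
\end{equation}
The Gaussian window and the windows $G(s)=(1+s/a)^{-a}$, $a>0$, satisfy both conditions. \emph{For $\alpha<1$ the window is
taken to be Gaussian.}

Our lower bounds use only the simplest hypothesis space,
$$\HH_0=\{f_\theta:|\theta|\le1\},\qquad f_\theta(x)=\theta x,\qquad{\mathcal X}=\{0,1\}.$$

\begin{definition}
The approximation error is $\DD=\min_{f\in\HH}\Var[f-f_\rho]$.
\end{definition}

The first theorem identifies the number of moments needed for consistency in the sense of \cite[Theorem 1]{HFWZ}.

\begin{theorem}\label{consist}
(a) Let $\alpha>0$ and $\E[|Y|^{\max\{1,1/\alpha\}}]<\infty$. For each $\epsilon>0$ there is $h_\epsilon$ such that, for
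every $h\ge h_\epsilon$, every $0<\delta<1$ and all sufficiently large $m$, with confidence $1-\delta$,
$$\Var[f_\bz-f_\rho]\le\DD+\epsilon.$$

(b) Let $\alpha<1$ and $\HH=\HH_0$. There are a distribution with $f_\rho=0$ and $\E[|Y|^q]<\infty$ for all $0<q<1/\alpha$,
and a sequence $h_k\to\infty$, such that for each $h=h_k$, almost surely $\Var[f_\bz-f_\rho]=1/4$ for all large $m$.
\end{theorem}

Thus Shannon's entropy and all higher orders need only integrability of $Y$, while lower orders need strictly more. For rates
we measure the size of $\HH$ as in \cite{HFWZ}.

\begin{definition}
Let ${\mathcal N}(\HH,\varepsilon)$ be the least number of balls of $C({\mathcal X})$, centered in $\HH$ and of radius
$\varepsilon$, that cover $\HH$. We say that $\HH$ has covering number index $p>0$ if, for some $A_p>0$,
\begin{equation}\label{cover}
\log{\mathcal N}(\HH,\varepsilon)\le A_p\varepsilon^{-p}\qquad\hbox{for all }\varepsilon>0.
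\end{equation}
\end{definition}

For $q>1$ define the exponents
$$\kappa=\min\Big\{q-1,\frac{2q}3,4\Big\},\qquad\gamma=\min\Big\{\frac{q-1}q,\frac q{q+2}\Big\},\qquad
\beta=\min\Big\{\gamma,\frac2{2+p},\frac1p\Big\},$$
and $\nu=\min\{1,(q-2)_+/2\}$. Let $R_m=m^{-\beta}$, except in the borderline cases
$$q\le2,\ p=\frac q{q-1}\qquad\hbox{or}\qquad q>2,\ p\in\Big\{\frac4q,2\Big\},$$
where $R_m=m^{-\beta}\log^2m$.

\begin{theorem}\label{main}
Let $\alpha>0$, and assume (\ref{moment}) with $q>1$ and (\ref{cover}). Let $0<\eta\le1$, $0<\delta<1$ and
$t=\log(2/\delta)$, and let $Q\ge1$ be any number with $m\,\Prob\{|Y|>Q\}\le\delta/2$. Then with confidence $1-\delta$,
\begin{equation}\label{mainbd}
\Var[f_\bz-f_\rho]\le(1+\eta)\DD+C\eta^{-\nu}{\mathcal E},
\end{equation}
where
$${\mathcal E}=h^{-\kappa}+R_m+\Big(\frac tm\Big)^\gamma+\min\{h,Q\}\frac tm+\Theta$$
and
$$\Theta=\begin{cases}
0,&\hbox{if }\alpha>1\hbox{ or }h\ge Q,\\[2pt]
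\min\{h\sqrt{\log m},Q\}\,t/m,&\hbox{if }\alpha=1\hbox{ and }h<Q,\\[2pt]
\big(h\sqrt{\log(\ee h)}\big)^{1-\alpha q}+h\sqrt{\log m}\;t/m^{\alpha},&\hbox{if }\alpha<1\hbox{ and }h<Q.
\end{cases}$$
If $\HH$ is convex, the right side of (\ref{mainbd}) can be replaced by $\DD+C{\mathcal E}$. The constant $C$ depends only on
$\alpha,G,B,M,q,p$ and $A_p$.
\end{theorem}

One may always take $Q=M(2m/\delta)^{1/q}$. Since $1-1/q\ge\beta$, for fixed $\delta$ this gives
\begin{equation}\label{rate}
{\mathcal E}=O(R_m)\quad\hbox{for all }\ h\ge m^{\beta/\kappa}\ \hbox{ if }\alpha\ge1,\quad\hbox{and for all }\
h\ge\max\{m^{\beta/\kappa},Q\}\ \hbox{ if }\alpha<1.
\end{equation}
No upper limit on $h$ is needed. If $\alpha>1$, $q\le8$ and $h=m^{\beta/\kappa}$, then $h/m\le m^{-\beta}$, so
${\mathcal E}=O(R_m\log(2/\delta))$ uniformly in $\delta$. If $|Y|\le M$, we may take $Q=M$ and $q$ large. For every order,
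every $h\geq M$ and $p\ne2$ we then get
$${\mathcal E}=O\Big(h^{-4}+m^{-\min\{\frac2{2+p},\frac1p\}}\log\frac2\delta\Big).$$

\begin{remark}
For $\alpha=2$ and $q>2$, Theorem 2 of \cite{HFWZ} has $(h^{-q^*}+hm^{-1/(1+p)})\,t$ in place of ${\mathcal E}$, where
$q^*=\min\{q-2,2\}$. The best choice of $h$ there gives the exponent $\frac{q^*}{(q^*+1)(1+p)}$, which is smaller than
$\beta$ for all $p$ and $q$. For instance, at $q=3$ and $p=1$ the rate improves from $m^{-1/4}$ to $m^{-3/5}$. For bounded
outputs the exponent in \cite{HFWZ} is $\frac1{1+p}$, and Remark 2 of that paper asks about the gap between this case and
large $q$. Our exponents for the two cases coincide once $q>\max\{2,4/p\}$. As far as we know, the later bounds
\cite{HFW1,HFW2,FW,Feng} under (\ref{cover}) do not go beyond the exponent $\frac1{1+p}$.
\end{remark}

When $h$ is fixed and $m\to\infty$, what remains of ${\mathcal E}$ is at most
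$$b_\alpha(h)=\begin{cases}h^{-\kappa},&\alpha\ge1,\\
h^{-\kappa}+\big(h\sqrt{\log(\ee h)}\big)^{1-\alpha q},&\alpha<1.\end{cases}$$
The next theorem shows that this order is exact, including the logarithm, and that no method can improve the exponent
$\gamma$.

\begin{theorem}\label{lower}
Let $q>1$ and $\HH=\HH_0$. There is $c>0$, depending only on $\alpha$ and $q$, with the following properties.

(a) Let $G$ be Gaussian and $\alpha q\ge1$. For every sufficiently large $h$ there is a distribution with $f_\rho=0$ and
$\E[|Y|^q]\le2^q$ such that almost surely $\Var[f_\bz-f_\rho]\ge c\,b_\alpha(h)$ for all large $m$.

(b) For every $m$ and every estimator $\widehat f$ there is a distribution with $f_\rho\in\HH_0$ and $\E[|Y|^q]\le1$ such that
$\Var[\widehat f-f_\rho]\ge c\,m^{-\gamma}$ with probability at least $3/8$.
\end{theorem}

\begin{remark}
The space $\HH_0$ satisfies (\ref{cover}) for every $p$. A H\"older ball of smoothness $1/p$ on $[0,1]$ has index $p$, and
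with uniform inputs and Gaussian noise no estimator has squared $L^2$ error of smaller order than $m^{-2/(2+p)}$ on it
\cite{Stone}. The same holds for the variance, since $\E[Y]$ can be estimated with squared error $O(1/m)$. Hence $\beta$ is
the minimax exponent under our assumptions whenever $\beta=\min\{\gamma,\frac2{2+p}\}$, that is, whenever
$p\le\max\{2,\frac q{q-1}\}$.
\end{remark}

To recover $f_\rho$ itself, write $[y]_T=y\one_{\{|y|\le T\}}$ and set
$$\widetilde f_\bz=f_\bz+\frac1m\sum_{i=1}^m\big([y_i]_h-f_\bz(x_i)\big).$$

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, suppose that $\DD=0$ and ${\mathcal E}\le1$. Then
$\|\widetilde f_\bz-f_\rho\|^2_{L^2_{\rho_X}}\le C{\mathcal E}$ with confidence $1-\delta$.
\end{corollary}

\begin{example}
Let $\HH$ be a closed ball, containing $f_\rho$, of the Sobolev space $H^s$ on a bounded Lipschitz domain in $\RR^n$, with
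$s>n/2$. Then (\ref{cover}) holds with $p=n/s$. If $q>4s/n$ and $h$ is as in (\ref{rate}), then for every order $\alpha$ and
every fixed confidence level,
$$\|\widetilde f_\bz-f_\rho\|_{L^2_{\rho_X}}=O\big(m^{-\frac1{2+n/s}}\big).$$
This is the optimal rate, which was left open in \cite{HFWZ} even for $\alpha=2$ and bounded outputs.
\end{example}

\section{Technical Difficulties for General Orders and New Ideas}

Two things go wrong when $\alpha\ne2$. The criterion is no longer a function of a U-statistic. Moreover, its gradient gives
the $i$th observation the weight $\widehat p_E(e_i)^{\alpha-2}$, which for $\alpha<2$ is largest at the outliers. We never
compare $\widehat H_\alpha$ with its population version. We compare it, for each fixed sample, with a quadratic criterion.
The discrepancy is controlled by quantities that involve the outputs only, so it needs no uniform law of large numbers.

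We write $a\lesssim b$ for $a\le Cb$, where $C$ depends only on $\alpha,G,B$ and, when these are in force, on $M,q,p,A_p$.
Expectation under $\rho$ is denoted by $P$, the sample mean by $P_m$, and the sample variance by
$\Var_\bz[\xi]=P_m\xi^2-(P_m\xi)^2$.

\subsection{Approximation of the empirical entropy}

For a function $f$ put $u_{ij}=(e_i-e_j)/h$ and
$$S_i=\frac1m\sum_{j=1}^mK(u_{ij}),\qquad\Phi(f)=\frac{h^2}m\sum_{i=1}^m\int_{S_i}^1s^{\alpha-2}\,ds.$$
Since $S_i=h\widehat p_E(e_i)$, the solutions of (\ref{alg}) are exactly the minimizers of $\Phi$ on $\HH$. Differentiation
gives, with $g_i=g(x_i)$,
\begin{equation}\label{deriv}
\frac d{d\tau}\Phi(f+\tau g)\Big|_{\tau=0}=-\frac1{m^2}\sum_{i,j}F_{ij}(g_i-g_j),\qquad F_{ij}=-hS_i^{\alpha-2}K'(u_{ij}).
\end{equation}
The $F_{ij}$ are, up to scaling, the information forces of \cite{EP,Principe}. Condition (\ref{G1}) implies
\begin{equation}\label{taylor}
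|K(u)-1|\lesssim u^2,\qquad|K'(u)+u|\lesssim|u|^3,\qquad|K'(u)|\lesssim1.
\end{equation}

Let $I=\{i:|y_i|\le h\}$. We call the remaining indices \emph{outliers}, denote their set by $J$, and put $\mu=|J|/m$. If
$\mu\le1/2$, define the total force on the outliers by
$$\Omega=\sup_{\|f\|_\infty\le B}\frac1{m^2}\sum_{i\in J}\sum_{j=1}^m|F_{ij}|.$$
If $\mu>1/2$, set $\Omega=0$. For $0<\lambda\le1$ let
$$a_i=1+\min\{|y_i|,h\},\qquad r_i=\frac{a_i^3}{h^2},\qquad\omega_\lambda(r)=\frac{r^2}{\lambda+r},\qquad
W_\lambda=\frac1m\sum_{i=1}^m\omega_\lambda(r_i).$$
An outlier has $r_i\ge h\ge\lambda$, so
\begin{equation}\label{Wmu}
h\mu\le2W_\lambda.
\end{equation}
The quadratic criterion is
$$V(f)=\frac1{2m^2}\sum_{i,j}(v_i-v_j)^2=\Var_\bz\big[[Y]_h-f(X)\big],\qquad v_i=[y_i]_h-f(x_i).$$

That MEE resembles variance minimization for large $h$ is the idea behind \cite[Theorem 4]{HFWZ}, which concerns the
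population criterion of order $2$. The following version holds for the sample and for every order.

\begin{theorem}\label{compare}
If $\mu\le1/2$, then for all $f,f'\in\HH$ and $0<\lambda\le1$,
$$\big|\Phi(f)-\Phi(f')-V(f)+V(f')\big|\le\lambda\Var_\bz[f-f']+C(W_\lambda+\Omega).$$
\end{theorem}

\begin{proof}
Let $g=f-f'$. It is enough to bound the derivative of $\Phi-V$ in the direction $g$ at an arbitrary function bounded by $B$.
By (\ref{deriv}), this derivative is at most
$$\frac1{m^2}\sum_{i,j}|F_{ij}-(v_i-v_j)|\,|g_i-g_j|$$
in absolute value. With $\bar r=\frac1m\sum_kr_k$, we claim that
\begin{equation}\label{claim}
|F_{ij}-(v_i-v_j)|\le C(r_i+r_j+\bar r)+|F_{ij}|\one_{\{i\in J\}}.
\end{equation}
Note that $|v_i|\le Ba_i\le2Bh$ for all $i$. For $i\in J$ the claim follows from $r_i\ge h$.

Let $i\in I$, so that $e_i=v_i$. We have
\begin{equation}\label{weights}
S_i^{\alpha-2}\lesssim1,\qquad|S_i^{\alpha-2}-1|\lesssim\frac1m\sum_{k=1}^m\frac{a_i^2+a_k^2}{h^2}.
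\end{equation}
This is trivial for $\alpha=2$. Otherwise $\frac12\min_{|u|\le2+2B}K(u)\le S_i\le1$, so
$|S_i^{\alpha-2}-1|\lesssim1-S_i$. Also $1-K(u_{ik})\lesssim(a_i^2+a_k^2)/h^2$, by (\ref{taylor}) for $k\in I$ and by
$a_k\ge h$ for $k\in J$. This proves (\ref{weights}).

If $j\in J$, we now get $|F_{ij}|+|v_i-v_j|\lesssim h\le r_j$. If $j\in I$, then (\ref{taylor}) and (\ref{weights}) give
$$|F_{ij}-(v_i-v_j)|\lesssim\frac{(a_i+a_j)^3}{h^2}+\frac{a_i+a_j}m\sum_{k=1}^m\frac{a_i^2+a_k^2}{h^2}\lesssim r_i+r_j+\bar r.$$
So (\ref{claim}) holds.

For $r\ge0$ and $|d|\le4B$, separating the cases $r\le\lambda$ and $r>\lambda$ shows that
$$r|d|\le\frac\lambda2d^2+8B\omega_\lambda(r).$$
Apply this with $r=C(r_i+r_j+\bar r)$ and $d=g_i-g_j$, and average over $i,j$. The first terms give $\lambda\Var_\bz[g]$. The
function $\omega_\lambda$ is convex and $\omega_\lambda(cr)\le c^2\omega_\lambda(r)$ for $c\ge1$, so the second terms give at
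most $CW_\lambda$. The last term of (\ref{claim}) contributes at most $4B\Omega$.
\end{proof}

\subsection{Forces on outliers}

Apart from constants, the order enters the analysis only through $\Omega$. A first estimate treats the outliers one at a
time.

\begin{lemma}\label{single}
We have $\Omega\lesssim h\mu$ if $\alpha>1$,
$$\Omega\lesssim\frac1m\sum_{i\in J}\min\{|y_i|,h\sqrt{\log m}\}\quad\hbox{if }\alpha=1,$$
and $\Omega\lesssim|J|\,hm^{-\alpha}\sqrt{\log m}$ if $\alpha<1$.
\end{lemma}

\begin{proof}
We may assume $\mu\le1/2$. For $\alpha=2$ the bound follows from $|K'|\lesssim1$. For $\alpha\ne2$, the function
$s\Lambda(s)$ is concave, so (\ref{G2}) and Jensen's inequality give
$$\frac1m\sum_{j=1}^m|F_{ij}|\lesssim hS_i^{\alpha-1}\Lambda(S_i).$$
Since $1/m\le S_i\le1$, it only remains to show that $h\Lambda(S_i)\lesssim|y_i|$ for $i\in J$. By (\ref{G2}), the function
$\Lambda\circ K$ has a bounded derivative, so $\Lambda(K(u))\lesssim1+|u|$. Now use $S_i\ge\frac12\min_{j\in I}K(u_{ij})$ and
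$1+|u_{ij}|\lesssim|y_i|/h$ for $j\in I$.
\end{proof}

For $\alpha<1$ this bound is useless when $h$ is fixed and $m\to\infty$. We need the fact that nearby outliers raise each
other's density estimate. Put
$$L=\sqrt{\log(\ee h)},\qquad c_0=\tfrac12\sqrt{1-\alpha},\qquad w_i=y_i/h.$$
Call an outlier \emph{far} if $|w_i|>c_0L$. The values $w_i$ of the far outliers fall into the cells
$$D_n=\big\{w\in[n,n+1):|w|>\max\{1,c_0L\}\big\},\qquad n\in{\mathbb Z}.$$
Let $\mu_n$ be the fraction of the sample with $w_i\in D_n$, and let $\mu_*=\sum_n\mu_n$. Terms with zero mass are read as
zero.

\begin{lemma}\label{cells}
If $\alpha<1$, then
$$\Omega\lesssim h^{1+(1-\alpha)/2}\mu+h\sum_n\mu_n^\alpha\Lambda(\mu_n/\mu)+h\mu_*^\alpha\Lambda(\mu_*).$$
\end{lemma}

\begin{proof}
Here $K(u)=\exp(-u^2/2)$. Assume $\mu\le1/2$ and fix $f$ with $\|f\|_\infty\le B$. Put $b=1+2B$ and
$A_i=\frac1m\sum_{j\in I}K(u_{ij})$. Then
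\begin{equation}\label{Ai}
\tfrac12K(|w_i|+b)\le A_i\le K\big((|w_i|-b)_+\big),\qquad S_i-A_i\ge K(b)\mu_n\ \hbox{ if }w_i\in D_n.
\end{equation}
We divide the pairs $(i,j)$ with $i\in J$ into three groups.

\emph{The outlier $i$ is not far.} Then $S_i\ge A_i\gtrsim\exp(-w_i^2)\gtrsim h^{-c_0^2}$. Hence
$|F_{ij}|\lesssim hS_i^{-2}\lesssim h^{1+(1-\alpha)/2}$, which gives the first term.

\emph{The outlier $i$ is far and $j\in J$.} Let $w_i\in D_n$. Jensen's inequality over $J$ and (\ref{Ai}) give
$$\frac1m\sum_{j\in J}|K'(u_{ij})|\lesssim(S_i-A_i)\Lambda\Big(\frac{S_i-A_i}\mu\Big)\lesssim S_i\,\Lambda(\mu_n/\mu).$$
As $S_i^{\alpha-1}\lesssim\mu_n^{\alpha-1}$, summation over $i$ gives the second term.

\emph{The outlier $i$ is far and $j\in I$.} Now $\frac1m\sum_{j\in I}|K'(u_{ij})|\lesssim|w_i|A_i$. So these pairs contribute
at most $Ch\sum_nZ_n$, where
$$Z_n=\frac1m\sum_{i:\,w_i\in D_n}|w_i|A_iS_i^{\alpha-2}.$$
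Assume $\mu_*>0$ and let $\ell=\sqrt2\,\Lambda(\mu_*)$, so that $\ell>1$ and $K(\ell)=\mu_*/\ee$. We use (\ref{Ai}) in three
ranges.

If $|n|\le\ell-b-1$, then $A_i\gtrsim\mu_*$ and $A_iS_i^{\alpha-2}\le A_i^{\alpha-1}\lesssim\mu_*^{\alpha-1}$. These $Z_n$ add
up to at most $C\ell\mu_*^\alpha$.

There are boundedly many $n$ with $\big||n|-\ell\big|<b+1$. For each of them $A_iS_i^{\alpha-2}\le S_i^{\alpha-1}$ gives
$Z_n\lesssim\ell\mu_n^\alpha\le\ell\mu_*^\alpha$.

If $|n|=\ell+b+1+k$ with $k\ge0$, then $A_i\le K(\ell+k)\le\mu_*\ee^{-k}$. From $A_iS_i^{\alpha-2}\le A_i^\alpha/S_i$ and
$S_i\gtrsim\mu_n$ we get $Z_n\lesssim(\ell+k)\mu_*^\alpha\ee^{-\alpha k}$.

Altogether $\sum_nZ_n\lesssim\ell\mu_*^\alpha$, which gives the third term.
\end{proof}

\subsection{Error decomposition}

Let $f^*\in\HH$ attain $\DD$, and define the centered class
$$\GG=\{f-f^*-P(f-f^*):f\in\HH\}.$$
It is compact, contains $0$, and is bounded by $4B$. For $T\ge1$ put $\zeta=[Y]_T-f^*(X)$ and
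$${\mathcal S}(g)=|(P_m-P)g|+|(P_m-P)g^2|+|(P_m-P)(\zeta g)|.$$
Let $g_\bz\in\GG$ correspond to $f_\bz$, and let $\Delta_\bz=\Var[f_\bz-f_\rho]-\DD\ge0$.

\begin{lemma}\label{decomp}
Suppose that $[y_i]_T=[y_i]_h$ for all $i$. Then for $0<\lambda\le1$,
$$\Delta_\bz\le\lambda Pg_\bz^2+C\Big\{W_\lambda+\Omega+\E\big[|Y|\one_{\{|Y|>T\}}\big]+(1+P_m|\zeta|){\mathcal S}(g_\bz)\Big\}.$$
Moreover $Pg_\bz^2\le2\Delta_\bz+4\DD$, and $Pg_\bz^2\le\Delta_\bz$ if $\HH$ is convex.
\end{lemma}

\begin{proof}
Write $g=g_\bz$. Since $Pg=0$ and $\E(Y|X)=f_\rho(X)$,
\begin{equation}\label{excess}
\Delta_\bz=Pg^2-2P\big((f_\rho-f^*)g\big)\le Pg^2-2P(\zeta g)+8B\,\E\big[|Y|\one_{\{|Y|>T\}}\big].
\end{equation}
If $\mu>1/2$, then $\Delta_\bz\le4B^2\lesssim W_\lambda$ by (\ref{Wmu}). Otherwise $\Phi(f_\bz)\le\Phi(f^*)$ and Theorem
\ref{compare} give
$$(1-\lambda)\big(P_mg^2-(P_mg)^2\big)-2P_m(\zeta g)+2P_m\zeta\,P_mg\le C(W_\lambda+\Omega).$$
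The left side differs from $(1-\lambda)Pg^2-2P(\zeta g)$ by at most $C(1+P_m|\zeta|){\mathcal S}(g)$. With (\ref{excess}) this
proves the first assertion.

Next, $Pg^2=\Var[f_\bz-f^*]\le2\Var[f_\bz-f_\rho]+2\DD=2\Delta_\bz+4\DD$. If $\HH$ is convex, minimality of $f^*$ along the
segment to $f_\bz$ gives $P((f_\rho-f^*)g)\le0$, and the identity in (\ref{excess}) yields $Pg^2\le\Delta_\bz$.
\end{proof}

\section{Sample Error Estimates}

Our only probabilistic tool is Bernstein's inequality in the following form; see \cite[Section 2.8]{BLM}.

\begin{lemma}\label{bern}
If $|\xi|\le b$ and $u>0$, then with probability at least $1-2\ee^{-u}$,
$$|(P_m-P)\xi|\le\sqrt{2uP\xi^2/m}+bu/m.$$
\end{lemma}

Recall that $t=\log(2/\delta)\ge\log2$. We say that an estimate holds \emph{with high confidence} if its failure probability
can be made smaller than any fixed fraction of $\delta$ by enlarging the implied constant. Finitely many such estimates hold
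simultaneously with high confidence. Taking $u=Ct$ in Lemma \ref{bern}, we see that if $0\le\xi\le b$, then with high
confidence
\begin{equation}\label{pos}
P_m\xi\lesssim P\xi+bt/m.
\end{equation}

We first complete the estimate of $\Omega$ for $\alpha<1$.

\begin{lemma}\label{small}
Let $\alpha<1$, and assume (\ref{moment}) with $\alpha q\ge1$. Put $\tau_h=\E[|Y|^q\one_{\{|Y|>h\}}]$ and
$\Gamma=hm^{-\alpha}\sqrt{\log m}$. With high confidence,
$$\Omega\lesssim\big(L^{-\alpha/2}+\tau_h^{\alpha/2}\big)(hL)^{1-\alpha q}+\Gamma t.$$
\end{lemma}

\begin{proof}
By (\ref{pos}), $\mu\lesssim h^{-q}+t/m$. If $h^{-q}\le t/m$, then $|J|\lesssim t$ and Lemma \ref{single} gives the result. So
we may assume $\mu\lesssim h^{-q}$. We estimate the three terms of Lemma \ref{cells}.

Since $q-\alpha q\ge1-\alpha$, the first term is at most
$$Ch^{1-\alpha q-(1-\alpha)/2}\lesssim L^{-\alpha/2}(hL)^{1-\alpha q}.$$

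For the second term let $\pi_n=\Prob\{Y/h\in D_n\}$ and $\alpha'=\alpha-\frac\alpha{2(1+q)}$, and define
$$\chi(s)=\min\big\{s^{\alpha-1}\sqrt{\log m},\ h^{-q(\alpha-\alpha')}s^{\alpha'-1}\big\}.$$
Because $\Lambda(s)\lesssim s^{\alpha'-\alpha}$ and every nonzero $\mu_n$ is at least $1/m$, we have
$\mu_n^\alpha\Lambda(\mu_n/\mu)\lesssim\mu_n\chi(\mu_n)$. The function $\chi$ decreases and $s\chi(s)$ increases. Separating
the cases $\mu_n\le\pi_n$ and $\mu_n>\pi_n$, we get
$$\mu_n\chi(\mu_n)\le\pi_n\chi(\pi_n)+\mu_n\chi(\max\{\pi_n,1/m\}).$$
The sum over $n$ of the last terms is $P_m\xi$ for a fixed function $\xi$ with $0\le\xi\le m^{1-\alpha}\sqrt{\log m}$ and
$P\xi\le\sum_n\pi_n\chi(\pi_n)$. By (\ref{pos}), the second term is therefore at most a constant times
$$h^{1-q(\alpha-\alpha')}\sum_n\pi_n^{\alpha'}+\Gamma t.$$
For $w\in D_n$ we have $|n|/2\le|w|\le2|n|$. Hence nonempty cells have $|n|\gtrsim L$, and $\sum_n\pi_n|n|^q\lesssim h^{-q}$.
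As $\alpha'(1+q)=\alpha q+\alpha/2>1$, H\"older's inequality gives
$$\sum_n\pi_n^{\alpha'}\le\Big(\sum_n\pi_n|n|^q\Big)^{\alpha'}
\Big(\sum_{D_n\ne\emptyset}|n|^{-\frac{q\alpha'}{1-\alpha'}}\Big)^{1-\alpha'}\lesssim h^{-q\alpha'}L^{1-\alpha q-\alpha/2}.$$
So the second term is at most $C\{L^{-\alpha/2}(hL)^{1-\alpha q}+\Gamma t\}$.

For the third term assume $\mu_*>0$ and let $s=(hL)^{-q}$. Markov's inequality and (\ref{pos}) give
$\mu_*\lesssim\tau_hs+t/m$. If $\tau_hs\le t/m$, then $1\le m\mu_*\lesssim t$, and
$h\mu_*^\alpha\Lambda(\mu_*)\lesssim\Gamma t$. Otherwise $\mu_*/s\lesssim\tau_h\lesssim1$. Using
$\Lambda(\mu_*)\lesssim\Lambda(s)\max\{1,(s/\mu_*)^{\alpha/2}\}$ and $\Lambda(s)\lesssim L$, we find
$$h\mu_*^\alpha\Lambda(\mu_*)\lesssim hLs^\alpha(\mu_*/s)^{\alpha/2}\lesssim\tau_h^{\alpha/2}(hL)^{1-\alpha q}.$$
This proves the lemma.
\end{proof}

We bound ${\mathcal S}(g)$ by chaining, with a separate truncation at each scale. This device goes back at least to
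\cite{Ossiander}. Related bounds for heavy-tailed least squares appear in \cite{HW} for noise independent of the input and in
\cite{KP} for bounded conditional variance. We assume neither, so we give the proof.

\begin{lemma}\label{chain}
Assume (\ref{moment}) with $q>1$ and (\ref{cover}). Let $T\ge1$ and $t\le m$. With high confidence, for all $g\in\GG$ and
$0<\lambda\le1$,
$${\mathcal S}(g)\lesssim\lambda Pg^2+\lambda^{-\nu}\big(R_m+(t/m)^\gamma\big)+Tt/m.$$
\end{lemma}

\begin{proof}
Let $\xi_g$ stand for one of $g$, $g^2$ and $\zeta g$, and let $U=1+|[Y]_T|$. Then
$$\xi_0=0,\qquad|\xi_g-\xi_{g'}|\lesssim U|g-g'|,\qquad U\le2T,\qquad PU^q\lesssim1.$$
Let $n$ be the least integer with $2^{np}\ge m$. For $1\le k\le n$, cover $\GG$ by at most $\exp(C2^{kp})$ closed balls of
radius $2^{-k}$ centered in $\GG$. In each ball choose an element of $\GG$ of least $L^2_{\rho_X}$ norm. Given $g\in\GG$, let
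$g^{(k)}$ be the element chosen in a ball containing $g$, and let $g^{(0)}=0$. With $\sigma^2=Pg^2$, the differences
$d_k=g^{(k)}-g^{(k-1)}$ satisfy
$$\|d_k\|_\infty\lesssim2^{-k},\qquad\|d_k\|_{L^2_{\rho_X}}\lesssim\min\{2^{-k},\sigma\}.$$
Put
$$s_k=\frac{2^{kp}+t}m,\qquad T_k=s_k^{-1/q},\qquad\xi^{(k)}=(\xi_{g^{(k)}}-\xi_{g^{(k-1)}})\one_{\{U\le T_k\}},\qquad
\Sigma=\sum_{k=1}^n2^{-k}s_k^{1-1/q}.$$
Then
$$\Big|\xi_g-\sum_{k=1}^n\xi^{(k)}\Big|\lesssim Z:=2^{-n}U+\sum_{k=1}^n2^{-k}U\one_{\{U>T_k\}}.$$
The function $Z$ does not depend on $g$, and it satisfies $Z\lesssim T$ and $PZ\lesssim m^{-1/p}+\Sigma$. Apply (\ref{pos}) to
$Z$. Apply Lemma \ref{bern}, with $u=C'ms_k$ and $C'$ large, to each of the at most $\exp(C2^{kp})$ possible functions
$\xi^{(k)}$, which are bounded by $C2^{-k}T_k$. A union bound shows that with high confidence, for all $g\in\GG$,
\begin{equation}\label{chained}
|(P_m-P)\xi_g|\lesssim m^{-1/p}+\Sigma+\frac{Tt}m+\sum_{k=1}^n\sqrt{s_kP(\xi^{(k)})^2}.
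\end{equation}
Summing geometric series gives $\Sigma\lesssim(t/m)^{1-1/q}+m^{-1/p}$, with an extra factor $\log m$ on the last term if
$p=q/(q-1)$. When $q>2$ this factor is absorbed, because $1-1/q>\gamma$. Thus $\Sigma\lesssim R_m+(t/m)^\gamma$ in all cases.

If $q\le2$, then $P(\xi^{(k)})^2\lesssim4^{-k}T_k^{2-q}$. The last sum in (\ref{chained}) is then at most $C\Sigma$, and we are
done.

Let $q>2$. H\"older's inequality gives $P(\xi^{(k)})^2\lesssim\|d_k\|_\infty^{4/q}\|d_k\|_{L^2_{\rho_X}}^{2-4/q}$. So the last
sum in (\ref{chained}) is at most a constant times
$$\sigma^{1-2/q}\sqrt{t/m}+\Sigma',\qquad\Sigma'=m^{-1/2}\sum_{k=1}^n2^{k(p/2-2/q)}\min\{2^{-k},\sigma\}^{1-2/q}.$$
For $p\le4/q$ bound the minimum by $\sigma$, for $p\ge2$ bound it by $2^{-k}$, and otherwise split the sum where
$2^{-k}=\sigma$. This gives
$$\Sigma'\lesssim\begin{cases}\sigma^{1-2/q}m^{-1/2},&p\le4/q,\\ \sigma^{1-p/2}m^{-1/2},&4/q<p<2,\\ m^{-1/p},&p\ge2,\end{cases}$$
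with an extra factor $\log m$ if $p\in\{4/q,2\}$. Finally use
$$\sigma^{1-\vartheta}a\le\lambda\sigma^2+\lambda^{-\frac{1-\vartheta}{1+\vartheta}}a^{\frac2{1+\vartheta}}\qquad
(a\ge0,\ 0<\vartheta<1)$$
with $\vartheta=2/q$ and, in the middle case, also with $\vartheta=p/2$. In both uses $\vartheta\ge2/q$, so
$\frac{1-\vartheta}{1+\vartheta}\le\frac{q-2}{q+2}\le\nu$. The resulting exponents $\frac1{1+\vartheta}$ of $1/m$ are $\gamma$
and $\frac2{2+p}$, as required.
\end{proof}

\section{Proofs of the Main Results}

We begin with a computation used in Theorems \ref{consist}(b) and \ref{lower}(a). Take $\HH=\HH_0$ and the Gaussian window,
and suppose that
\begin{equation}\label{model}
0<s:=\Prob\{X=1\}\le1/2,\qquad Y=0\ \hbox{ whenever }X=0.
\end{equation}
Then $\Var[f_\theta]=s(1-s)\theta^2$. Let $\widehat s$ be the fraction of the sample with $x_i=1$, let $S_0$ be the common
value of the $S_j$ with $x_j=0$, and put $\psi(e)=eK(e/h)$. By (\ref{deriv}),
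\begin{equation}\label{pull}
-\frac d{d\theta}\Phi(f_\theta)=\frac{1-\widehat s}m\sum_{i:\,x_i=1}\psi(y_i-\theta)\big(S_i^{\alpha-2}+S_0^{\alpha-2}\big).
\end{equation}
For $\alpha<1$, a suitably placed atom of mass $\pi$ acts in this sum as if it had mass $\pi^\alpha$.

\begin{lemma}\label{atom}
Let $\alpha<1$. There is a constant $C_0\ge2$ with the following property. Assume (\ref{model}), let $2\le\ell\le h$ and
$\pi=K(\ell)$, and suppose that
$$Y\ge-1,\qquad\Prob\{Y=h\ell\}=\pi,\qquad\Prob\{Y>h/\ell\}\le2\pi,\qquad h\ell\pi^\alpha\ge C_0s.$$
Then almost surely $f_\bz=f_1$ for all large $m$.
\end{lemma}

\begin{proof}
Almost surely, for large $m$ we have $\widehat s\le3s/2$, at least $m\pi/2$ outputs equal $h\ell$, and at most $3m\pi$ outputs
exceed $h/\ell$. Fix $|\theta|\le1$.

A negative term in (\ref{pull}) has $|y_i-\theta|\le2$, so $S_i\ge K(1)/4$. Also $S_0\ge1/4$. Hence the negative terms
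contribute at least $-Cs$.

Suppose $y_i=h\ell$. If $y_j\le h/\ell$, then $u_{ij}\ge\ell-2/\ell$, so $K(u_{ij})\le\ee^2\pi$. Thus $S_i\le(3+\ee^2)\pi$.
Moreover $\psi(y_i-\theta)\ge\frac12h\ell K(\ell+1/\ell)\gtrsim h\ell\pi$. These terms therefore contribute at least
$c\,\pi\cdot h\ell\pi\cdot\pi^{\alpha-2}=c\,h\ell\pi^\alpha$. If $C_0$ is large enough, (\ref{pull}) is positive on $[-1,1]$,
and the minimizer is $\theta=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{consist}]
(a) Apply Lemma \ref{decomp} with $T=h$ and with $\lambda$ so small that $\lambda Pg^2\le\epsilon/2$ on $\GG$. Fix $h$ and let
$m\to\infty$. Since $\zeta$ is bounded and $\GG$ has finite nets in the supremum norm, the law of large numbers gives
$(1+P_m|\zeta|)\sup_{g\in\GG}{\mathcal S}(g)\to0$ almost surely. It also gives
$$W_\lambda\le\frac1m\sum_{i=1}^mr_i\to\E[r],\qquad r=\frac{(1+\min\{|Y|,h\})^3}{h^2}.$$
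For $\alpha\ge1$, Lemma \ref{single} yields $\Omega\lesssim P_m(|Y|\one_{\{|Y|>h\}})$. For $\alpha<1$, use Lemma \ref{small}
with $q=1/\alpha$, noting that $\Gamma\to0$. So for large $m$, with confidence $1-\delta$,
$$\Delta_\bz\le\frac{3\epsilon}4+C\Big\{\E[r]+\E\big[|Y|\one_{\{|Y|>h\}}\big]
+\big(L^{-\alpha/2}+\tau_h^{\alpha/2}\big)\Big\},$$
where the last bracket is present only for $\alpha<1$. As $h\to\infty$, all terms in braces tend to $0$. For $\E[r]$ this
follows by dominated convergence from $r\le4(1+|Y|)$. This proves (a).

(b) For a sequence $\ell_k\ge2$ put $\pi_k=K(\ell_k)$ and $h_k=C_0\pi_k^{-\alpha}/\ell_k$. If $\ell_1$ is large and $\ell_k$
increases fast enough, then
$$\ell_k\le h_k,\qquad\pi_{k+1}\le\frac{\pi_k}2,\qquad h_k\ell_k\le\frac{h_{k+1}}{\ell_{k+1}},\qquad
\sum_k\pi_kh_k\ell_k=C_0\sum_k\pi_k^{1-\alpha}\le\frac14.$$
Give mass $1/2$ to $(0,0)$ and mass $\pi_k$ to $(1,h_k\ell_k)$. Put the remaining mass, which is at least $1/4$, at $(1,-d)$,
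with $d\in(0,1]$ chosen so that $f_\rho=0$. Then $\E[|Y|^q]\le1+C_0^q\sum_k\pi_k^{1-\alpha q}<\infty$ for $q<1/\alpha$. For each
$k$, Lemma \ref{atom} applies with $(h,\ell)=(h_k,\ell_k)$, and $\Var[f_1]=1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $\Delta_\bz\le4B^2$, we may assume ${\mathcal E}\le1$. Put $T=\min\{h,Q\}$, so that $t\le Tt\le m$. With probability at
least $1-\delta/2$ all outputs satisfy $|y_i|\le Q$. We work on this event, on which Lemma \ref{decomp} applies. The random
terms are bounded below with high confidence, with total failure probability at most $\delta/2$.

First, $W_\lambda=P_m\omega_\lambda(r)$ with $r=(1+\min\{|Y|,T\})^3/h^2$, and $\omega_\lambda(r)\le r\le8T$. If $q\le3$, then
$Pr\lesssim h^{1-q}=h^{-\kappa}$. If $q>3$, let $\vartheta=\min\{q/3,2\}$. Then
$\omega_\lambda(r)\le\lambda^{1-\vartheta}r^\vartheta$, $Pr^\vartheta\lesssim h^{-2\vartheta}=h^{-\kappa}$ and
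$\vartheta-1\le\nu$. In both cases (\ref{pos}) gives
$$W_\lambda\lesssim\lambda^{-\nu}h^{-\kappa}+Tt/m.$$

Second, $\E[|Y|\one_{\{|Y|>T\}}]\lesssim{\mathcal E}$. Indeed, it is at most $M^qh^{1-q}$ if $T=h$, and at most $Mm^{-(1-1/q)}$
if $T=Q$, by H\"older's inequality.

Third, $\Omega\lesssim W_\lambda+{\mathcal E}$. If $h\ge Q$ there are no outliers, so let $h<Q$. For $\alpha>1$ use Lemma
\ref{single} and (\ref{Wmu}). For $\alpha=1$, Lemma \ref{single} and (\ref{pos}) give
$$\Omega\lesssim P_m\big(\min\{|Y|,h\sqrt{\log m},Q\}\one_{\{|Y|>h\}}\big)\lesssim h^{1-q}+\Theta.$$
For $\alpha<1$, the assumption ${\mathcal E}\le1$ forces $\alpha q>1$, and Lemma \ref{small} gives $\Omega\lesssim\Theta$.

Finally, $P_m|\zeta|\lesssim1+Tt/m\lesssim1$ by (\ref{pos}), and ${\mathcal S}(g_\bz)$ is bounded by Lemma \ref{chain}. Hence
there is a constant $C_1\ge1$, independent of $\lambda$, with
$$\Delta_\bz\le C_1\lambda Pg_\bz^2+C_1\lambda^{-\nu}{\mathcal E}.$$
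Choose $\lambda=\eta/(8C_1)$ and insert $Pg_\bz^2\le2\Delta_\bz+4\DD$. This gives
$\frac34\Delta_\bz\le\frac\eta2\DD+C\eta^{-\nu}{\mathcal E}$, and (\ref{mainbd}) follows. For convex $\HH$, choose
$\lambda=1/(2C_1)$ and insert $Pg_\bz^2\le\Delta_\bz$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
(a) Up to a constant, $b_\alpha(h)$ is the largest of $h^{-4}$, $h^{-2q/3}$ and a third quantity. The third quantity is
$h^{1-q}$ for $\alpha\ge1$ and $(hL)^{1-\alpha q}$ for $\alpha<1$. We construct a distribution for each. All of them satisfy
(\ref{model}) and have finite support.

For such a distribution, (\ref{pull}) is a continuous function of $\theta$ and of finitely many empirical frequencies. So it
converges almost surely, uniformly in $\theta$, to $s(1-s)N(\theta)$, where
$$N(\theta)=\E\Big[\psi(Y-\theta)\big(S(Y-\theta)^{\alpha-2}+S(0)^{\alpha-2}\big)\,\Big|\,X=1\Big]$$
and $S(e)=\E\,K\big((e-Y+\theta X)/h\big)$. If $N<0$ on $[-\theta_0,\theta_0]$ with $\theta_0<1$, then for large $m$ this
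interval contains no minimizer. When $f_\rho=0$, it follows that
\begin{equation}\label{outside}
\Var[f_\bz-f_\rho]\ge s\theta_0^2/2.
\end{equation}

\emph{The terms $h^{-4}$ and $h^{-2q/3}$.} Let $1\le A\le h^{2/3}$ and $s=s_0A^{-q}$, where $s_0$ is a small constant. Given
$X=1$, let $Y=2A$ with probability $1/3$ and $Y=-A$ otherwise. Then $f_\rho=0$, $\E[|Y|^q]\le2^q$ and $\E(Y^3|X=1)=2A^3$. Put
$\varepsilon=s+A^2/h^2$. For $|e|\le3A$ and $|\theta|\le1$,
$$\psi(e)=e-\frac{e^3}{2h^2}+O\Big(\frac{\varepsilon A^3}{h^2}\Big),\qquad
S(e)=1-\frac{e^2}{2h^2}+O\Big(\frac{\varepsilon A^2}{h^2}\Big).$$
Therefore $\psi(e)(S(e)^{\alpha-2}+S(0)^{\alpha-2})=2e-\alpha e^3/(2h^2)+O(\varepsilon A^3/h^2)$. For
$|\theta|\le\theta_0:=\min\{\alpha,1\}A^3/(4h^2)$ we obtain
$$N(\theta)=-2\theta-\frac{\alpha A^3}{h^2}+O\Big(\frac{\varepsilon A^3}{h^2}\Big).$$
Since $\varepsilon\le s_0+h^{-2/3}$, this is negative if $s_0$ is small and $h$ is large. By (\ref{outside}) the error is at
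least $cA^{6-q}h^{-4}$. Take $A=1$ and $A=h^{2/3}$.

\emph{The term $h^{1-q}$ for $\alpha\ge1$.} Let $s=h^{1-q}/2$. Given $X=1$, let $Y=h$ with probability $1/(h+1)$ and $Y=-1$
otherwise. Then $f_\rho=0$ and $\E[|Y|^q]\le1$. As $h\to\infty$, uniformly in $\theta$,
$$N(\theta)\to K(1)^{\alpha-1}+K(1)-2(1+\theta)\le\ee^{-1/2}-1-2\theta.$$
So for large $h$, (\ref{outside}) holds with $\theta_0=1/10$.

\emph{The term $(hL)^{1-\alpha q}$ for $\alpha<1$.} For large $h$ there is $\ell\ge2$ with $\pi:=K(\ell)=(h\ell)^{-q}$, and
$\ell$ is of the same order as $L$. Let
$$s=h\ell\pi^\alpha/C_0=(h\ell)^{1-\alpha q}/C_0\le1/2.$$
Give mass $\pi$ to $(1,h\ell)$ and mass $s-\pi$ to $(1,-d)$, where $d=\pi h\ell/(s-\pi)$. Since
$\pi h\ell/s=C_0\pi^{1-\alpha}\to0$, we have $0<d\le1$ for large $h$. Then $f_\rho=0$ and $\E[|Y|^q]\le2$. By Lemma \ref{atom}
the error equals $s(1-s)\gtrsim(hL)^{1-\alpha q}$ for large $m$.

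(b) We use Le Cam's two-point method; the first pair below adapts the usual example for heavy-tailed mean estimation
\cite{DLLO}. It suffices to find $\rho_0$ and $\rho_1$ satisfying (\ref{model}) with the same $s\gtrsim m^{-\gamma}$, with
regression functions $f_0$ and $f_1$ and $\E[|Y|^q]\le1$, whose $m$-fold products are within $1/4$ in total variation. Indeed,
the events $\{\Var[\widehat f-f_\theta]<s(1-s)/4\}$ for $\theta=0,1$ are disjoint, so one of them has probability at most
$5/8$ under its own distribution.

If $q\le2$, let $A=m^{1/q}$ and $s=A^{1-q}/4$. Under $\rho_\theta$, given $X=1$, let $Y=A$ with probability $\theta/A$ and $Y=0$
otherwise. The total variation distance is at most $ms/A=1/4$.

If $q>2$, let $A=2m^{1/(q+2)}$ and $s=A^{-q}$. Under $\rho_\theta$, given $X=1$, let $Y=\pm A$ with probabilities
$(1\pm\theta/A)/2$. The Kullback--Leibler divergence of $\rho_1^m$ from $\rho_0^m$ is at most $ms/A^2\le1/8$, and Pinsker's
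inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We keep the events in the proof of Theorem \ref{main}, with $\eta=1$. The variance of $\widetilde f_\bz-f_\rho$ is
$Pg_\bz^2\lesssim{\mathcal E}$. Its mean is
$$(P_m-P)\zeta-P_mg_\bz-\E\big[Y\one_{\{|Y|>T\}}\big].$$
The last two terms are $O({\mathcal E})$, by Lemma \ref{chain} with $\lambda=1$ and by the tail estimate in that proof. Since
$P\zeta^2\lesssim T$ and $Tt\le m$, Lemma \ref{bern} gives $|(P_m-P)\zeta|^2\lesssim Tt/m$ with high confidence. As
${\mathcal E}\le1$, the squared mean is $O({\mathcal E})$.
\end{proof}

\section{Conclusion and Discussion}

For a large scaling parameter, MEE algorithms of all orders are close to least squares with truncated outputs. In our bounds
they differ only through the forces on the outliers. For $\alpha\ge1$ these forces do not change the order of the windowing
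error, so Shannon's entropy is as reliable in this respect as the quadratic entropy. For $\alpha<1$ the Gaussian window
magnifies rare outputs, and $1/\alpha$ moments are needed for consistency.

Several questions remain. For $p>\max\{2,q/(q-1)\}$ our exponent is $1/p$, which is familiar for minimum contrast estimators
on large classes \cite{BM}, and we have not proved a matching lower bound for (\ref{alg}). We do not claim that the logarithms
in the borderline cases or the dependence on $\delta$ are optimal. For $\alpha<1$, both Lemma \ref{cells} and Lemma \ref{atom}
use the Gaussian tail, and it would be useful to know how the moment threshold changes for windows with heavier tails. Finally,
Theorem \ref{compare} and Lemmas \ref{single} and \ref{cells} are deterministic, so they remain available for dependent or
non-identically distributed samples.

\begin{table}[ht]
\caption{Notation}
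\begin{center}
\begin{tabular}{|l|l|l|}
\hline
symbol & meaning & section\\ \hline
$\widehat H_\alpha$, $f_\bz$ & empirical entropy and its minimizer & 1\\ \hline
$K$, $\Lambda$ & $G(u^2/2)$ and $\sqrt{\log(\ee/s)}$ & 2\\ \hline
$\kappa,\gamma,\beta,\nu$ & exponents in Theorem \ref{main} & 2\\ \hline
$t$, $Q$ & $\log(2/\delta)$ and a likely bound on all $|y_i|$ & 2\\ \hline
$\Phi$, $V$ & rescaled MEE criterion and truncated variance & 3.1\\ \hline
$S_i$, $F_{ij}$ & rescaled Parzen estimates and forces & 3.1\\ \hline
$W_\lambda$, $\Omega$ & Taylor remainder and total force on outliers & 3.1\\ \hline
$\GG$, ${\mathcal S}$, $\Delta_\bz$ & centered class, sample error and excess error & 3.3\\ \hline
\end{tabular}
\end{center}
\end{table}

\end{document}
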